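# A short proof of the local linear convergence of the Gradient Sampling method

Claude

*Autonomous unpublished manuscript*

**Abstract** Helou, Santos and Simões showed that, near a minimizer of a finite maximum of smooth functions, a well sampled iteration of the Gradient Sampling method contracts the optimality gap by an explicit factor. We prove their theorem with one lemma and a line search estimate. The key is an approximate Euler identity that each sampled gradient satisfies separately. It makes the weights of the quadratic subproblem irrelevant, and the proof needs neither affine independence of the active gradients nor a global convergence theorem. We recover the original factor under a normalization that is implicit in the original proof, and we show that this normalization cannot be omitted.

**Keywords** nonsmooth optimization · gradient sampling · linear convergence · Euler identity

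**Mathematics Subject Classification** 90C30 · 65K05

## 1 Introduction

The *Gradient Sampling* (GS) method of Burke, Lewis and Overton [1] minimizes a nonsmooth function by moving against the shortest convex combination of gradients collected near the current point. Kiwiel's nonnormalized variant [2] closely resembles steepest descent. For a maximum of finitely many $C^2$ functions, Helou, Santos and Simões [3, Theorem 4.1] proved that the resemblance extends to the rate: the optimality gap contracts whenever the samples are close enough to the iterate and meet every active piece. See also the survey [4, Section 3.2]. All our references to details of [3] concern its preprint version.

The proof in [3], which is the only one we know, is prepared by six lemmas. It invokes the global convergence theorem of [2], groups the weights of the quadratic subproblem by piece, and uses affine independence to show that the grouped weights converge to the Lagrange multiplier. It then expands a Lagrangian with these varying weights around the current iterate.

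Related lower bounds for convex combinations of nearby gradients have appeared since. Davis and Jiang [5] and Kong and Lewis [6] work with an active manifold; for max-functions, [6] assumes affine independence and strict complementarity. Closer to our argument, Gebken [7] and Lewis and Pirani [8, Theorem 4.6] pair individual gradients with the radial direction from the minimizer, under convexity hypotheses. The nonconvex result in [8, Theorem 7.2] requires a regularity condition on the active gradients.

Our goal is a direct proof of the theorem of [3]. Split the displacement from the minimizer as $u+v$, with $u$ in the smooth subspace and $v$ in the nonsmooth one. We pair the gradients with

$$w=u+2v.$$

Up to a negligible error, the derivative of each piece along $w$ is twice the excess of that piece over the optimal value. This gives one linear inequality for all the sampled gradients, and every convex combination inherits it. No analysis of the weights is needed.

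The identity behind this is Euler's classical formula for weighted homogeneous polynomials, and the scaling $v=O(\|u\|^2)$ is familiar from $\mathcal{VU}$-theory [9]. From [3] we keep the elementary estimates (7) and (9) and the line search computation. Combining a gradient inequality with sufficient decrease, as is done both there and here, goes back to Polyak [10].

Section 2 describes the algorithm and the hypotheses. Section 3 gives two examples, neither of which is used in the proof. Section 4 contains the entire proof, Section 5 records a consequence, and Section 6 concludes. We use the following notation:

- $\operatorname{co}\mathcal X$ denotes the convex hull of $\mathcal X$;
- $\|\cdot\|$ denotes the Euclidean norm or the induced matrix norm;
- $\mathcal B(x,r)$ denotes the open ball of radius $r$ around $x$.

## 2 GS algorithm

We consider the problem

$$\min_{x\in\mathbb R^n}\Big(f(x):=\max_{1\le i\le p}\phi_i(x)\Big),\qquad \phi_i\in C^2, \tag{1}$$

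and write $\mathcal I(x):=\{i\mid \phi_i(x)=f(x)\}$. If $f$ is differentiable at $y$, then

$$\nabla f(y)=\nabla\phi_i(y)\quad\text{for all } i\in\mathcal I(y), \tag{2}$$

because $y$ minimizes $f-\phi_i$. Let $\mathcal D$ be an open dense set on which $f$ is continuously differentiable. Since the result is asymptotic, we state the method without its stopping test.

**Algorithm 1** (nonnormalized GS). Fix $x_0\in\mathcal D$, $m\ge n+1$, $\epsilon_0,\nu_0>0$ and $\theta_\epsilon,\theta_\nu,\gamma,\beta\in(0,1)$. For $k=0,1,\dots$:

1. Put $x_{k,0}:=x_k$ and draw $x_{k,1},\dots,x_{k,m}$ independently and uniformly from $\mathcal B(x_k,\epsilon_k)$.
2. Let $g_k$ be the shortest vector of $\operatorname{co}\{\nabla f(x_{k,j})\mid 0\le j\le m\}$.
3. If $\|g_k\|<\nu_k$, put $(x_{k+1},\epsilon_{k+1},\nu_{k+1}):=(x_k,\theta_\epsilon\epsilon_k,\theta_\nu\nu_k)$ and end the iteration. Otherwise, leave $\epsilon_k$ and $\nu_k$ unchanged and continue.
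4. Let $t_k$ be the largest $t\in\{1,\gamma,\gamma^2,\dots\}$ with $f(x_k-tg_k)<f(x_k)-\beta t\|g_k\|^2$.
5. Put $x_{k+1}:=x_k-t_kg_k$ if this point lies in $\mathcal D$. Otherwise, take a nearby point of $\mathcal D$ that retains the sufficient decrease.

We call $x_{k,0},\dots,x_{k,m}$ the *sample points*. Their distribution plays no role below. We only need $f$ to be differentiable at them, as Step 2 presupposes.

Let $x_*$ be a local minimizer of $f$ and put $I:=\mathcal I(x_*)$.

**Definition 2.1 ($U,V$-spaces)** The smooth and nonsmooth subspaces at $x_*$ are

$$U:=\{d\mid [\nabla\phi_i(x_*)-\nabla\phi_j(x_*)]^Td=0\ \text{ for all } i,j\in I\},\qquad V:=U^\perp.$$

Our standing assumption is the second-order condition of [3, (4) and (6)].

**Assumption 1** *There are $\mu>0$ and weights $\lambda_i^*\ge0$, $i\in I$, with sum one, such that*

$$\sum_{i\in I}\lambda_i^*\nabla\phi_i(x_*)=0,\qquad \sum_{i\in I}\lambda_i^*\,d^T\nabla^2\phi_i(x_*)d\ge\mu\|d\|^2\quad\text{for all } d\in U. \tag{3}$$

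Fix constants $L,M>0$ and a ball $\mathcal N$ around $x_*$ on which every $\phi_i$, $i\in I$, is $L$-Lipschitz and satisfies $\|\nabla^2\phi_i\|\le M$. The constant $L$ is called $L_{\max}$ in [3]. By continuity, we may shrink $\mathcal N$ so that $\mathcal I(y)\subset I$ for all $y\in\mathcal N$. Then $f$ is also $L$-Lipschitz on $\mathcal N$.

**Definition 2.2 (Good iteration)** Iteration $k$ is *good* if

- (a) each $i\in I$ belongs to $\mathcal I(y_i)$ for some sample point $y_i$;
- (b) $\tau_k:=\max_j\|x_{k,j}-x_k\|\le\frac{\mu}{8L}\|x_k-x_*\|^2$;
- (c) the line search is performed and $x_{k+1}=x_k-t_kg_k$.

Condition (a) is the hypothesis $H_\phi$ imposed on the index set $\mathcal K$ in [3], except that we allow ties between pieces. Conditions (b) and (c) are those of [3, (13)]. In these terms, [3, Theorem 4.1] asserts that, if $x_k\to x_*$, every sufficiently late good iteration multiplies the gap $f(x_k)-f(x_*)$ by at most

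$$1-\mu\gamma\frac{\beta(1-\beta)}{4M}. \tag{4}$$

That theorem also assumes affinely independent active gradients, at least two active pieces, and $\dim U\ge1$. We use none of these three conditions.

## 3 Examples

In both examples, $x=(\xi,\eta)$, $x_*=0$, $V$ is the $\xi$-axis and $U$ is the $\eta$-axis.

**Example 3.1 (The choice of $w$)** Consider $f=\eta^2+2|\xi-\eta^2|$, as in [8, Example 1.3]. Its pieces are $\phi_1=2\xi-\eta^2$ and $\phi_2=-2\xi+3\eta^2$. The radial direction gives no useful bound for the first piece, since $\nabla\phi_1(x)^Tx=0$ along the kink $\xi=\eta^2$. However, both pieces satisfy $\phi_i(s^2\xi,s\eta)=s^2\phi_i(\xi,\eta)$. Differentiating at $s=1$ gives

$$\nabla\phi_i(x)^Tw=2\phi_i(x),\qquad w=(2\xi,\eta).$$

The next example concerns the statement of the theorem. The proof in [3] uses $t_k\ge\gamma(1-\beta)/M$. As $t_k\le1$, this presupposes

$$M\ge\gamma(1-\beta). \tag{5}$$

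One can always arrange (5) by enlarging the upper bound $M$, but the condition cannot simply be dropped.

**Example 3.2 (The factor (4) can fail for small $M$)** Let $\mu=10^{-3}$, $\phi_1=2\mu\xi^2+\frac\mu2\eta^2$ and $\phi_2=\phi_1-\xi$. All the assumptions of [3] on $f$ hold, with $\lambda^*=(1,0)$, $L=2$ and $M=4\mu$. Take $\beta=\gamma=\theta_\epsilon=\theta_\nu=\frac12$, $\epsilon_0=\nu_0=1$ and $x_0=(\mu/8,1)$. Use the following two samplings in turn, starting with the first and switching after each line search:

- all drawn points equal $x_k$, which gives $g_k=(4\mu\xi_k,\mu\eta_k)$;
- all drawn points equal $(-\xi_k,\eta_k)$, which gives $g_k=(0,\mu\eta_k)$.

In both cases the unit step stays in the positive quadrant and lowers $f$ by at least $(1-2\mu)\|g_k\|^2$, so it is accepted. The radius $\epsilon_k=\nu_k$ is halved only when it exceeds $\|g_k\|\ge\mu\eta_k$. Hence line searches occur infinitely often, and $\epsilon_k\ge\mu\eta_k/2$. Since $\xi_k\le\mu\eta_k/8$ throughout, the samples lie in $\mathcal B(x_k,\epsilon_k)$.

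Two successive moves multiply $\xi$ by $1-4\mu$ and $\eta^2$ by $(1-\mu)^4>1-4\mu$. Thus $x_k$, $\epsilon_k$ and $\xi_k/\eta_k^2$ all tend to zero. The moves of the second kind are eventually good, without ties, and along them

$$f(x_{k+1})/f(x_k)\to(1-\mu)^2>0.998.$$

The factor (4), on the other hand, equals $127/128<0.993$.

## 4 Convergence results

We first bound $g_k$ from below. If there are only finitely many good iterations, both results of this section are vacuous. We may therefore take all limits, and understand all $O$ and $o$ symbols, as $k\to\infty$ through good iterations.

**Lemma 4.1** *Suppose that Assumption 1 holds and that Algorithm 1 generates $x_k\to x_*$. Then, for all sufficiently large good $k$,*

$$\|g_k\|\ge\frac\mu4\|x_k-x_*\|\qquad\text{and}\qquad\|g_k\|^2\ge\frac\mu4\,[f(x_k)-f(x_*)]. \tag{6}$$

*Proof* Translate so that $x_*=0$ and $f(x_*)=0$. Write $x=x_k=u+v$ with $u\in U$ and $v\in V$, and put $\delta=\|x\|$, $a_i=\nabla\phi_i(0)$ and $H_i=\nabla^2\phi_i(0)$. We have $\delta>0$, since otherwise $\nabla f(x_k)=0$, so that $g_k=0$ and no line search takes place.

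By (b), the sample points eventually lie in $\mathcal N$. For $i\in I$, the function $f-\phi_i$ is $2L$-Lipschitz there and vanishes at $y_i$. Hence

$$0\le f(x)-\phi_i(x)\le2L\tau_k\le\frac\mu4\delta^2. \tag{7}$$

Taylor's formula gives

$$\phi_i(x)=a_i^Tx+\tfrac12x^TH_ix+o(\delta^2). \tag{8}$$

By (7) and (8), $(a_i-a_j)^Tv=(a_i-a_j)^Tx=O(\delta^2)$ for $i,j\in I$. The fixed vectors $a_i-a_j$ span $V$, so $v=O(\delta^2)$, that is, $u=x+O(\delta^2)$. Averaging (8) and using (3), we obtain

$$f(x)\ge\sum_{i\in I}\lambda_i^*\phi_i(x)=\frac12\sum_{i\in I}\lambda_i^*u^TH_iu+o(\delta^2)\ge\frac\mu2\delta^2+o(\delta^2). \tag{9}$$

Now let $w:=u+2v=x+O(\delta^2)$. The numbers $a_i^Tu$, $i\in I$, are all equal and have $\lambda^*$-average zero, so they vanish. Consequently, $a_i^Tw=2a_i^Tx$.

Take any sample point $y$ and any $i\in\mathcal I(y)\subset I$. Since $y=x+O(\delta^2)$, (2) gives $\nabla f(y)=a_i+H_ix+o(\delta)$. Together with (8), this yields the approximate Euler identity

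$$\nabla f(y)^Tw=2a_i^Tx+x^TH_ix+o(\delta^2)=2\phi_i(x)+o(\delta^2). \tag{10}$$

Applying (7) and then (9), we find

$$\nabla f(y)^Tw\ge2f(x)-\frac\mu2\delta^2+o(\delta^2)\ge(1-o(1))f(x).$$

This holds for each of the $m+1$ sampled gradients, and hence for their convex combination $g_k$. Since $\|w\|=(1+o(1))\delta$, the Cauchy–Schwarz inequality and (9) give

$$\|g_k\|\ge(1-o(1))\frac{f(x)}{\delta}\ge(1-o(1))\frac\mu2\delta.$$

Multiplying these two lower bounds gives $\|g_k\|^2\ge(1-o(1))\frac\mu2f(x)$. Both inequalities in (6) follow. □

It remains to bound the step size.

**Theorem 4.1** *Suppose that Assumption 1 holds and that Algorithm 1 generates $x_k\to x_*$. Then there is $k'$ such that every good iteration $k\ge k'$ satisfies*

$$f(x_{k+1})-f(x_*)\le\left(1-\frac{\mu\beta}{4}\min\Big\{1,\frac{\gamma(1-\beta)}{M}\Big\}\right)[f(x_k)-f(x_*)].$$

*In particular, under the normalization (5),*

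$$f(x_{k+1})-f(x_*)\le\left(1-\mu\gamma\frac{\beta(1-\beta)}{4M}\right)[f(x_k)-f(x_*)].$$

*Proof* By (a) and (2), the vectors $\nabla\phi_i(y_i)$, $i\in I$, belong to the convex set whose shortest element is $g_k$. By (b), $y_i\to x_*$. Therefore

$$\nabla\phi_i(y_i)^Tg_k\ge\|g_k\|^2\qquad\text{and}\qquad\|g_k\|\le\Big\|\sum_{i\in I}\lambda_i^*\nabla\phi_i(y_i)\Big\|\to0.$$

Moreover, $\tau_k/\|g_k\|\to0$ by (b) and (6). Thus, for all large good $k$, we have $M\tau_k/\|g_k\|<(1-\beta)/2$, and $\mathcal N$ contains the sample points and the segment $\{x_k-tg_k\mid0\le t\le(1-\beta)/M\}$.

Let $0<t\le(1-\beta)/M$ and $i\in I$. Using $\|\nabla\phi_i(x_k)-\nabla\phi_i(y_i)\|\le M\tau_k$, we get

$$\begin{aligned}
\phi_i(x_k-tg_k)&\le\phi_i(x_k)-t\nabla\phi_i(x_k)^Tg_k+\frac M2t^2\|g_k\|^2\\
&\le f(x_k)-t\|g_k\|^2\left(1-\frac{M\tau_k}{\|g_k\|}-\frac{Mt}{2}\right)\\
&<f(x_k)-\beta t\|g_k\|^2.
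\end{aligned}$$

Maximizing over $i\in I$ shows that every such $t$ passes the test in Step 4. Hence either $t_k=1$, or the rejected step $t_k/\gamma$ exceeds $(1-\beta)/M$. In both cases, $t_k\ge\min\{1,\gamma(1-\beta)/M\}$. Finally, (c) and (6) give

$$f(x_{k+1})\le f(x_k)-\beta t_k\|g_k\|^2\le f(x_k)-\frac{\mu\beta t_k}{4}[f(x_k)-f(x_*)],$$

and the theorem follows. □

## 5 Practical implications

Theorem 4.1 applies to minimizers at which the multiplier is not unique. An instance is `MAXQ`, $f(\xi_1,\dots,\xi_n)=\max_i\xi_i^2$, which is tested in [3, Section 5] as a function outside the scope of that paper. All its pieces have zero gradient at the origin, so $U=\mathbb R^n$. Assumption 1 holds with $\lambda_i^*=1/n$ and $\mu=2/n$, and we may take $M=2$. Along a run converging to the origin, every sufficiently late good iteration therefore satisfies

$$f(x_{k+1})\le\left(1-\frac{\gamma\beta(1-\beta)}{4n}\right)f(x_k).$$

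As in [3], this is a statement about good iterations only. It does not say how often they occur.

## 6 Conclusions

The linear decrease theorem of Helou, Santos and Simões follows from Taylor's formula once the sampled gradients are paired with $u+2v$. The identity (10) replaces the study of the subproblem weights, and so removes the need for affine independence. The sampling threshold is unchanged, and the contraction factor is the original one whenever $M\ge\gamma(1-\beta)$. For smaller $M$, where the original factor can fail, Theorem 4.1 gives the factor $1-\mu\beta/4$.
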